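# On Teaching a Family of Linear Behavior Cloning Learners: A Short Proof via Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bharti, Wright, Singla and Zhu proved that their algorithm TIE finds a smallest dataset that teaches a target policy to every consistent linear Behavior Cloning learner. Their proof rests on linear programming duality and on the generation of a cone by its extreme rays. We prove the same theorem, for the same algorithm, without either tool and without the theory of facets. The version space determines the worst-case margin of every weight vector, and each vector kept by TIE is, up to scale, a gradient of this margin function. Every teaching set must therefore supply it. We also give a short hardness proof, and show that optimal teaching takes polynomial time with three actions and is NP-hard with four.

## 1 Motivation

A Behavior Cloning (BC) learner fits a policy to demonstrated state-action pairs. If its policies are linear in a feature map, a demonstration at one state constrains its behavior at others, so a few well-chosen demonstrations may determine the whole policy. The least number that suffices is called the Teaching Dimension (TD) [8].

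Bharti et al. [3, 4] attain this number with a two-stage algorithm, Teach using Iterative Elimination (TIE). It first discards redundant linear constraints. It then picks the fewest states that supply all the surviving constraints. The delicate point is optimality: a better teacher might conceivably replace a surviving constraint by several discarded ones. They exclude this by passing to the cone generated by the constraints and studying its extreme rays. This leads to the following question:

*Can the optimality of TIE be read directly from the test it performs, with no structure theory of cones or polyhedra?*

A game from [4] suggests how.

**Example 1** (Pick the Right Diamond). *A board has $n\ge 2$ slots, and the target policy takes the rightmost diamond among those with the most edges. A weight vector $w\in\mathbb R^2$ scores a slot by its position and its edge count. There are $5^n-1$ boards, but the smallest normalized margin of $w$ over all of them is just*
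$$\min\{\,w_1,\; w_2-(n-1)w_1\,\}.$$
*A teaching set must reproduce this function, so it must supply both linear pieces. This takes two boards (Section 4).*

Our contributions are as follows.

1. We prove the optimality of TIE [4, Theorem 4] at full strength (Theorem 3). The proof, in Section 7.1, uses a one-line identity and the fact that a linear function with a local minimum is constant.
2. We recover the description by extreme rays afterwards, as a consequence (Proposition 4).
3. We give a short proof of NP-hardness and determine the number of actions at which it begins (Theorem 5).

The first item does not depend on the other two.

## 2 Problem Formulation

We work in the model of [4]. A Markov Decision Process $\mathcal M$ has a finite state space $\mathcal S$ and a finite action space $\mathcal A$, and $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is a feature map. A weight vector $w$ *uniquely induces* a policy $\pi:\mathcal S\to\mathcal A$ if $\pi(s)$ is the only maximizer of $\langle w,\phi(s,\cdot)\rangle$ at every state $s$. Such a policy is *realizable*.

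### 2.1 The Learner Family

For a dataset $D\subseteq\mathcal S\times\mathcal A$ and a set $Z\subseteq\mathbb R^d$, write
$$\Psi(D)=\{\phi(s,a)-\phi(s,b):(s,a)\in D,\ b\ne a\},$$
$$\mathcal V(Z)=\{w\in\mathbb R^d:\langle w,z\rangle>0\text{ for all }z\in Z\}.$$
The *version space* of $D$ is $\mathcal V(\Psi(D))$.

A learner maps datasets to sets of weight vectors. It is *consistent* if it returns a nonempty subset of the version space whenever the dataset is labeled by a realizable policy. The family $\mathfrak C$ of consistent learners includes the *version space learner*, which always returns the whole version space.

### 2.2 The Teacher

The teacher has a target policy $\pi^*$, uniquely induced by some $w^*$. For $T\subseteq\mathcal S$, put $D_T=\{(s,\pi^*(s)):s\in T\}$, and let
$$X=\Psi(D_{\mathcal S}).$$
The weights that uniquely induce $\pi^*$ are exactly those in $\mathcal V(X)$. In particular, $w^*\in\mathcal V(X)$.

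A dataset is a *teaching set* if every learner in $\mathfrak C$ responds to it with a nonempty subset of $\mathcal V(X)$. The least size of a teaching set is $TD(\pi^*;\mathfrak C)$. The following reformulation is from [4]. Its proof, like all the others, is given in the appendix.

**Lemma 1.** *The teaching sets are exactly the datasets $D_T$ with $\mathcal V(\Psi(D_T))=\mathcal V(X)$.*

## 3 Teaching Algorithm and Analysis

We first introduce the margin function, and then use it to analyze TIE.

### 3.1 The Version Space Determines the Margin

**Definition 1** (Margin). *For $x\in X$, put $\bar x=x/\langle w^*,x\rangle$, a positive multiple of $x$. The margin of $w$ on $Z\subseteq X$ is*
$$m_Z(w)=\min_{z\in Z}\langle w,\bar z\rangle,\qquad\text{with } m_\emptyset(w)=+\infty.$$

Since $\langle w-tw^*,\bar z\rangle=\langle w,\bar z\rangle-t$, we have, for all $w\in\mathbb R^d$ and $t\in\mathbb R$,
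$$t<m_Z(w)\iff w-tw^*\in\mathcal V(Z).\tag{1}$$
Thus $\mathcal V(Z)$ determines the function $m_Z$ on all of $\mathbb R^d$. The normalization appears only in the analysis, and the algorithm does not need $w^*$.

### 3.2 Teaching as a Set Cover Problem on the Surviving Vectors

TIE tests a vector $x\in Z$ by computing
$$\mathrm{LP}(x,Z)=\inf\{\langle w,x\rangle:\ \langle w,z\rangle\ge1\text{ for all }z\in Z\setminus\{x\}\}.$$
For $Z\subseteq X$ this program is feasible, because a large multiple of $w^*$ satisfies its constraints. Its value may be $-\infty$.

---

**Algorithm 1** TIE (Bharti et al. [4])

*Stage 1: elimination.*

1. Set $Z\leftarrow X$.
2. For each $x\in X$, in any order: if $\mathrm{LP}(x,Z)>0$, set $Z\leftarrow Z\setminus\{x\}$.
3. Let $E$ be the final set $Z$.

*Stage 2: covering.*

4. For each state $s$, let $C_s$ be the set of $e\in E$ that have a positive multiple in $\Psi(D_{\{s\}})$.
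5. Find a smallest $T^*\subseteq\mathcal S$ with $\bigcup_{s\in T^*}C_s=E$, and return $D_{T^*}$.

---

A cover exists because $E\subseteq X$. The analysis comes down to one statement.

**Lemma 2** (Survivors Cannot Be Replaced). *A set $Y\subseteq X$ satisfies $\mathcal V(Y)=\mathcal V(X)$ if and only if it contains a positive multiple of every $e\in E$.*

The idea is as follows. The test that keeps $e$ supplies a point near which $m_E$ is linear, with gradient $\bar e$. By (1), any $Y$ with the same version space has the same margin function. The vector of $Y$ that attains the margin at that point must then be a positive multiple of $e$.

### 3.3 Theoretical Results

**Theorem 3** (Optimality of TIE; [4, Theorem 4]). *For every instance $(\mathcal M,\phi,\pi^*)$ as in Section 2, and every order of elimination, TIE returns a teaching set of size $TD(\pi^*;\mathfrak C)$. More precisely, the teaching sets are exactly the datasets $D_T$ with $\bigcup_{s\in T}C_s=E$.*

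No general position is assumed. The vectors of $X$ may be parallel, and they need not span $\mathbb R^d$.

To connect this with the geometry in [4], let $K$ be the set of nonnegative combinations of $X$ whose coefficients are not all zero. A ray $R=\{cx:c>0\}\subseteq K$ is *extreme* if $p,q\in K$ and $p+q\in R$ imply $p,q\in R$.

**Proposition 4** (Extreme Rays; cf. [4, Lemmas 2 and 3]). *The set $E$ consists of exactly one vector from each extreme ray of $K$. Moreover, every value computed in Stage 1 is either positive or $-\infty$.*

**Computational Complexity:** For rational features, everything before line 5 takes polynomial time, by the polynomial solvability of linear programs [11]. Bharti et al. show that the class of instances with $|\mathcal A|>2$ is NP-hard [4, Theorem 5]. The next result refines this.

**Theorem 5** (Hardness Begins at Four Actions). *For rational features, a smallest teaching set can be found in polynomial time if $|\mathcal A|\le3$. For each fixed $|\mathcal A|\ge4$ the problem is NP-hard, even with integer features in $\mathbb R^3$.*

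When all sets have at most $k\ge 1$ elements, greedy set cover is within a factor $H_k=1+\frac12+\dots+\frac1k$ of optimal [12]. Since $|C_s|\le|\mathcal A|-1$, Theorem 3 gives the logarithmic guarantee of [4, Corollary 6] in the following precise form.

**Corollary 6** (Greedy Teaching). *If $|\mathcal A|\ge2$ and line 5 is replaced by greedy covering, the output is a teaching set of size at most*
$$H_{|\mathcal A|-1}\,TD(\pi^*;\mathfrak C)\le\bigl(1+\ln(|\mathcal A|-1)\bigr)\,TD(\pi^*;\mathfrak C).$$

## 4 A Worked Example: Pick the Right Diamond

We revisit Example 1, whose optimal teaching sets are described in [3, 4]. A slot holds a diamond with 3, 4, 5 or 6 edges, or is empty and counts as 0 edges. The feature vector of a slot is its index followed by its edge count.

Every feature difference $(i,j)\in X$ has either $j=0$ and $i\ge1$, or $j\ge1$ and $i\ge1-n$. Both $p=(1,0)$ and $q=(1-n,1)$ occur, and
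$$(i,j)=\bigl(i+(n-1)j\bigr)\,p+j\,q$$
with nonnegative coefficients. Take $w^*=(1,n)$, so that $\langle w^*,p\rangle=\langle w^*,q\rangle=1$. Every $\bar x$ then lies on the segment from $p$ to $q$. This gives the margin function in Example 1, and by Proposition 4 the survivors lie on the rays of $p$ and $q$.

A board supplies the ray of $q$ only if its target is slot 1. It supplies the ray of $p$ only if a tied diamond lies to the left of its target. No board does both, so $TD=2$ for every $n\ge2$.

## 5 Related Work

The model, the algorithm and the statement of Theorem 3 are due to Bharti et al. [3, 4]. Their proof establishes properties of dual cones and interprets the elimination test through linear programming duality. It then uses the fact that the cone is generated by its extreme rays [4, Proposition 10 and Lemmas 11–13]. Our proof of Lemma 2 replaces that chain. The connection between teaching and set cover goes back to Goldman and Kearns [8]. Brown and Niekum [5] earlier combined the removal of redundant constraints with set cover, for inverse reinforcement learning.

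The geometric content of Lemma 2 is classical: a full-dimensional polyhedron has a unique irredundant description up to positive scaling [11, Section 8.4]. This offers another route to Theorem 3. One passes to the closed version space, constructs a boundary point for each irredundant inequality, shows that the inequality defines a facet, and matches facets across descriptions. For Boolean threshold functions, the analogous result is the uniqueness of the minimum specifying set [2]. Anthony [1, Theorem 3.3] recently gave a self-contained proof of it through chambers and facets, following an observation of Zuev. The facet route can also avoid duality. Compared with it, the margin argument needs no closure, boundary point, face or dimension count, because it works at the point supplied by the test itself.

Our ingredients also have precedents in convex analysis. Up to signs, $m_Z$ is a support function, and gradients of support functions are exposed points [10, Sections 13 and 25]. Measuring a point against a cone along an interior direction, as in (1), is a standard device, used for example by Renegar [9]. Our contribution is to combine these ideas into a direct analysis of TIE. The hardness proof adapts the set cover reduction of [4], with integer points on a parabola in place of points on a circle. The three-action case uses Gallai's classical relation between edge covers and matchings.

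## 6 Limitations & Future Work

We have simplified the analysis of TIE, and have not changed the algorithm or its running time. As in [4], the target must be deterministic and uniquely induced by some weight vector, since this is what permits the normalization in Definition 1. Targets with ties impose equality constraints, whose irredundant descriptions need not be unique, so they call for another argument. It would also be interesting to know whether approximating $m_X$ by a few linear pieces gives useful guarantees for a teacher with a limited budget.

## 7 Appendix

### 7.1 Proof of the main theorem

**Proof of Lemma 1.** If $D$ is a teaching set, the version space learner gives $\emptyset\ne\mathcal V(\Psi(D))\subseteq\mathcal V(X)$. For each $(s,a)\in D$, a weight in $\mathcal V(\Psi(D))$ has both $a$ and $\pi^*(s)$ as its unique best action at $s$. Hence $D=D_T$ for some $T$, and $\Psi(D_T)\subseteq X$ gives the reverse inclusion. Conversely, if $\mathcal V(\Psi(D_T))=\mathcal V(X)$, then $D_T$ is a teaching set by the definition of consistency. $\square$

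**Proof of Lemma 2.** *Sufficiency.* Suppose Stage 1 deletes $x$ from $Z$. Every $w\in\mathcal V(Z\setminus\{x\})$ has a positive multiple that is feasible for $\mathrm{LP}(x,Z)$. The value of this program is positive, so $\langle w,x\rangle>0$. Deletions therefore preserve $\mathcal V(Z)$, and $\mathcal V(E)=\mathcal V(X)$. If $Y\subseteq X$ contains a positive multiple of every $e\in E$, then
$$\mathcal V(X)\subseteq\mathcal V(Y)\subseteq\mathcal V(E)=\mathcal V(X).$$

*Necessity.* Suppose $\mathcal V(Y)=\mathcal V(X)=\mathcal V(E)$. Then $m_Y=m_E$ by (1).

Fix $e\in E$ and put $M=\max_{z\in E}\langle w^*,z\rangle$. When $e$ was tested, the current set contained $E$ and the value was at most $0$. So some feasible $w$ has $\langle w,e\rangle<\langle w^*,e\rangle/M$, and hence
$$\langle w,\bar e\rangle<\frac1M\le\langle w,\bar z\rangle\qquad\text{for all }z\in E\setminus\{e\}.\tag{2}$$
By continuity, $m_E(v)=\langle v,\bar e\rangle$ for all $v$ near $w$. In particular $m_Y(w)$ is finite, so some $y\in Y$ attains it. For all $v$ near $w$,
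$$\langle v,\bar y\rangle\ \ge\ m_Y(v)\ =\ m_E(v)\ =\ \langle v,\bar e\rangle,$$
with equality at $v=w$. The linear function $v\mapsto\langle v,\bar y-\bar e\rangle$ thus has a local minimum, so $\bar y=\bar e$. That is, $y$ is a positive multiple of $e$. $\square$

**Proof of Theorem 3.** Apply Lemma 1, and then Lemma 2 with $Y=\Psi(D_T)$. The teaching sets are exactly the $D_T$ with $\bigcup_{s\in T}C_s=E$. Since $|D_T|=|T|$, line 5 returns a smallest one. $\square$

### 7.2 Recovering the extreme rays

**Proof of Proposition 4.** We have $m_E=m_X$ by (1). Given $x\in X$, let $p$ be the point of $\operatorname{conv}\{\bar e:e\in E\}$ nearest to $\bar x$, and put $v=p-\bar x$. Minimality of the distance gives $\langle v,\bar e-p\rangle\ge0$ for every $e\in E$. Therefore
$$m_E(v)\ge\langle v,p\rangle=\langle v,\bar x\rangle+\|v\|^2\ge m_X(v)+\|v\|^2,$$
so $v=0$. Thus $E$ generates $K$. A vector on an extreme ray is then a sum of positive multiples of members of $E$, and extremality puts each summand on that ray. So every extreme ray meets $E$.

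Conversely, fix $e\in E$, take $w$ as in (2), and put $u=w-\langle w,\bar e\rangle w^*$. The function $\langle u,\cdot\rangle$ vanishes at $e$ and is positive on $E\setminus\{e\}$. On $K$ it is therefore nonnegative, and it vanishes exactly on the ray of $e$. Hence this ray is extreme and contains no other member of $E$.

Finally, suppose $\mathrm{LP}(x,Z)\le0$. The derivation of (2), with $x$ and $Z$ in place of $e$ and $E$, gives $w$ and $t$ with $\langle w,\bar x\rangle<t<m_{Z\setminus\{x\}}(w)$. Large multiples of $w-tw^*$ are feasible and send the objective to $-\infty$. $\square$

### 7.3 Complexity of optimal teaching

**Proof of Theorem 5.** *At most three actions.* Each $C_s$ has at most two elements. Form the graph on $E$ whose edges are the two-element sets $C_s$. A maximum matching, of size $\nu$ say, can be found in polynomial time [6]. Taking one state for each matching edge and one for each unmatched vertex gives a cover of size at most $|E|-\nu$.

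Now list the sets of any cover of size $k$. Those that add two new elements form a matching, so $|E|\le k+\nu$. The cover we built is therefore a smallest one, and Theorem 3 applies.

*Four or more actions.* Given a family of three-element subsets of $\{1,\dots,3r\}$, it is NP-complete to decide whether $r$ of them cover all the elements [7, problem SP2]. We may assume that each element occurs in some triple.

Let the states be the triples, let $\mathcal A=\{0,1,2,3\}$, and put $x_k=(1,k,k^2)$. For $s=\{k_1,k_2,k_3\}$, define
$$\phi(s,0)=0,\qquad\phi(s,i)=-x_{k_i}\quad(i=1,2,3).$$
The policy $\pi^*\equiv0$ is uniquely induced by $w^*=(1,0,0)$. It is optimal, under any transitions, if action $0$ earns reward $1$ and the other actions earn $0$. Here $X=\{x_1,\dots,x_{3r}\}$.

If the triples in $T$ cover every element, then $\Psi(D_T)=X$, so $D_T$ is a teaching set. If they miss $k$, take $w=(k^2,-2k,1)$. Since $\langle w,x_j\rangle=(j-k)^2$, this weight lies in $\mathcal V(\Psi(D_T))$ but not in $\mathcal V(X)$. By Lemma 1, $TD(\pi^*;\mathfrak C)\le r$ exactly when $r$ triples cover all the elements. For a larger action space, add copies of action $3$. $\square$
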